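# Entropy-Regularized Near-Zero-Sum Games Beyond Monotonicity: A Dimension-Free Reduction to Convex-Concave Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Stich and Chatterjee reduce monotone near-zero-sum games to zero-sum games. We study what happens when the coupling is nonconvex and exceeds the regularization, so that monotonicity and uniqueness can fail. The two players choose from convex subsets of simplices, and the zero-sum part is strongly convex-concave relative to entropy, with moduli $\mu,\nu$. Let $K\ge1$ bound the $\ell_1$-smoothness of the coupling in units of these moduli, on the simplices (enlarged if $\mu\ne\nu$).

We find an $\varepsilon$-stationary point with an expected number $(2K\max\{\mu,\nu\}/\varepsilon)^{O(K^2)}$ of zero-sum subproblems. This number depends neither on the number of actions nor on the size or smoothness of the zero-sum part. For bilinear coupling, the output is an $\varepsilon$-approximate Nash equilibrium. An oracle lower bound shows that, for $K>\sqrt2$ and $\varepsilon\to0$, the exponent has the optimal order $K^2$. In Euclidean geometry, by contrast, the exponent must grow with the dimension for every $K>1$. As an application, entropy-regularized extensive-form games with perfect recall and transaction fees are solved in near-linear time for fixed parameters and accuracy.

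## 1. Optimization Problem

We study the game in which

$$\text{Player 1 maximizes } u_1=-g_1-h \text{ over } x\in X,\qquad \text{Player 2 maximizes } u_2=-g_2+h \text{ over } y\in Y.$$

The model of [LSC] has a common coupling $g_1=g_2=g$. Allowing two couplings costs nothing in our analysis.

Write $z=(x,y)$. Let $\Sigma_n$ be the probability simplex in $\mathbb R^n$ and let $\omega(x)=\sum_i x_i\log x_i$. Given $\mu,\nu>0$, put $\bar\mu=\max\{\mu,\nu\}$ and use the dual pair of norms

$$\|z\|^2=\mu\|x\|_1^2+\nu\|y\|_1^2,\qquad \|p\|_*^2=\|p_x\|_\infty^2/\mu+\|p_y\|_\infty^2/\nu .$$

**Assumptions.**

1. $X\subseteq\Sigma_{n_1}$ and $Y\subseteq\Sigma_{n_2}$ are nonempty, closed and convex.
2. $h(x,y)=h_0(x,y)+\mu\omega(x)-\nu\omega(y)$, where $h_0$ is continuous and convex-concave on $X\times Y$.
3. For some $K\ge1$ and $i=1,2$, we have $\|\nabla g_i(z)-\nabla g_i(z')\|_*\le K\|z-z'\|$ on
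$$\mathcal W=\Big\{(x,y):\ \textstyle\sum_i x_i=\sum_j y_j=1,\ \ \|x\|_1\le2\sqrt{\bar\mu/\mu}-1,\ \ \|y\|_1\le2\sqrt{\bar\mu/\nu}-1\Big\}.$$

When $\mu=\nu$, the set $\mathcal W$ is $\Sigma_{n_1}\times\Sigma_{n_2}$. We assume no convexity of $g_1,g_2$ and no bound on $h_0$. The *coupling field* $G=(\nabla_xg_1,\nabla_yg_2)$ is $\sqrt2K$-Lipschitz.

**Goal:** Find an *$\varepsilon$-stationary point*, that is, a point $z\in X\times Y$ with

$$\Delta(z)\equiv\max_{\tilde z\in X\times Y}\ \langle G(z),z-\tilde z\rangle+h(x,\tilde y)-h(\tilde x,y)\ \le\ \varepsilon .$$

We call $z$ *stationary* if $\Delta(z)=0$. We call it an *$\varepsilon$-approximate Nash equilibrium* if

$$\mathrm{NG}(z)\equiv\max_{\tilde z\in X\times Y}\ u_1(\tilde x,y)-u_1(z)+u_2(x,\tilde y)-u_2(z)\ \le\ \varepsilon .$$

Stationary points always exist. They are exactly the Nash equilibria when each utility is concave in its owner's strategy (Propositions 1 and 2).

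**Special cases:**

- For $g=x^\top Cy$ with $|C_{ij}|\le\beta$, we may take $K=\max\{1,\beta/\sqrt{\mu\nu}\}$.
- Call $g_i$ *$\beta$-smooth in $\ell_1$* if its gradient is $\beta$-Lipschitz for the norms above with unit weights. If this holds on $\mathcal W$, we may take $K=\max\{1,\beta/\min\{\mu,\nu\}\}$.
- For $g_2=-g_1$, the problem is nonconvex-nonconcave minimax optimization.

## 2. Prior Results

**Monotone games.**

- Zero-sum matrix games with entropy regularization are solved at a linear rate [CWC21].
- In Euclidean geometry, Iterative Coupling Linearization [LSC] reduces games with jointly convex coupling to zero-sum games. Its applications to nonconvex coupling require $\beta\le\frac12\sqrt{\mu\nu}$ or $\beta=o(\min\{\mu,\nu\})$, with $\beta$ measured in Euclidean norms. Both conditions keep the game strongly monotone.
- For logit equilibria [MP95] of general-sum games, uniqueness and linear convergence are known when the regularization is large enough [SLKS24, Wan26].

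These guarantees have a natural limit. With $h_0=0$ and $g=-\beta(x_1-x_2)(y_1-y_2)$ on $\Sigma_2\times\Sigma_2$, there are three equilibria as soon as $\beta>\sqrt{\mu\nu}$.

**Non-monotone $n\times n$ matrix games $(A,B)$ with bounded payoffs.**

- Sampling gives approximate Nash equilibria in time $n^{O(\log n/\varepsilon^2)}$ [Alt94, LMM03]. Faster schemes exist when $A+B$ has fixed rank [KT07] or is sparse [Bar15].
- If strategies are restricted to $x_i,y_j\le1/(\sigma n)$, the time becomes $n^{O(\log(2/\sigma)/\varepsilon^2)}$ [DGHS23]. That paper also obtains a bound independent of $n$, for a weaker notion whose output may violate the restriction.
- Quasi-polynomial time is necessary for unrestricted games under the Exponential Time Hypothesis for PPAD [Rub16].

**Question:**

> HOW MANY ZERO-SUM GAMES DOES IT TAKE TO SOLVE A NON-MONOTONE ONE?

For fixed $K,\mu,\nu$ and $\varepsilon\to0$, we obtain the following worst-case answers.

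| Geometry | Coupling | Zero-sum subproblems |
|---|---|---|
| Entropic, all dimensions | $K\ge1$ | at most $\varepsilon^{-O(K^2)}$ (Theorem 1) |
| Entropic, dimension $O(K^2)$ | $K>\sqrt2$ | $\Omega(\varepsilon^{-K^2/16})$ (Theorem 2a) |
| Euclidean, dimension $d$ | any $K>1$ | $\Omega(\varepsilon^{-(d-1)/4})$ (Theorem 2b) |

Two ingredients of the algorithm come from earlier work. Linearizing the coupling while keeping the zero-sum part is the idea of [LSC]. Guessing a sample from an unknown equilibrium by drawing from a known distribution appears in [DP09, DGHS23], with the uniform distribution and a single scale. Here each zero-sum solution supplies the distribution for the next, finer sample, which keeps the cost of every scale at $e^{O(K^2)}$.

## 3. Motivating Applications

Throughout, $0<\varepsilon\le\bar\mu$ for regularized games. The proofs are in Section 6.

- **MATRIX AND EXTENSIVE-FORM GAMES WITH TRANSACTION FEE**
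  - Take a two-player game tree with perfect recall and $n\ge2$ nodes. At each leaf, the payoffs $(a,b)$ satisfy $|a|,|b|\le L$ and $|a+b|\le2\beta$.
  - With $(A,B)$ the reduced normal form, the utilities are $u_1=x^\top Ay-\mu\omega(x)+\nu\omega(y)$ and $u_2=x^\top By+\mu\omega(x)-\nu\omega(y)$.
  - **Examples:** taxed matrix games, poker with a rake.
  - **Assume:** no relation between $\beta$ and $\mu,\nu$. Put $K=\max\{1,\beta/\sqrt{\mu\nu}\}$.
  - **Our rate:** an $\varepsilon$-approximate Nash equilibrium is found in an expected number
  $$\Big(\frac{2K\bar\mu}{\varepsilon}\Big)^{O(K^2)}\Big(1+\frac{L}{\sqrt{\mu\nu}}\Big)\,n\log n \tag{1}$$
  of real arithmetic operations, counting exponentials, logarithms and random draws. The dependence on $L/\sqrt{\mu\nu}$ is that of zero-sum games. The normal form may be exponentially large, so a dimension-free reduction is essential here.

- **SEMI-COOPERATION**
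  - The competition payoff $h$ satisfies Assumption 2. The shared incentive $g$ is any function that is $\beta$-smooth in $\ell_1$ on $\mathcal W$.
  - **Assume:** $\beta\le C\min\{\mu,\nu\}$ for an arbitrary constant $C\ge1$.
  - **Our rate:** an $\varepsilon$-stationary point from an expected number $(2C\bar\mu/\varepsilon)^{O(C^2)}$ of zero-sum subproblems.

- **UNREGULARIZED GAMES**
  - Let $h=h_0$, and let $g_1,g_2$ be $\beta$-smooth in $\ell_1$ on $\Sigma_{n_1}\times\Sigma_{n_2}$.
  - **Assume:** $\omega$ varies by at most $R\ge1$ on $X$ and on $Y$. Put $K=1+3\beta R/\varepsilon$.
  - **Our rate:** an $\varepsilon$-stationary point from an expected number $(2K)^{O(K^2)}$ of regularized zero-sum subproblems.
  - The choice $R=1+\log\max\{n_1,n_2\}$ is always valid. For fixed $\beta/\varepsilon$, it gives a quasi-polynomial bound for nonconvex payoffs.
  - For the restricted matrix games of [DGHS23], take $R=1+\log(1/\sigma)$. This gives their *strong* smooth equilibria, for two players, in randomized time $(2K)^{O(K^2)}\mathrm{poly}(n)$. The degree in $n$ no longer depends on $\sigma$ or $\varepsilon$.

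## 4. Algorithm and Convergence Analysis

**Potential function.** For $p=(p_x,p_y)$, the *zero-sum subproblem* is

$$\min_{x\in X}\max_{y\in Y}\ h(x,y)+\langle p_x,x\rangle-\langle p_y,y\rangle .$$

It has a unique saddle point $S(p)$. Its duality gap at $z$ is

$$\mathrm{gap}_p(z)=\max_{\tilde z\in X\times Y}\ \langle p,z-\tilde z\rangle+h(x,\tilde y)-h(\tilde x,y).$$

Thus $\Delta(z)=\mathrm{gap}_{G(z)}(z)$, and $z$ is stationary exactly when $z=S(G(z))$. We measure progress with

$$D(z,z')=\mu\,\mathrm{KL}(x\|x')+\nu\,\mathrm{KL}(y\|y'),\qquad V(z,z')=D(z,z')+D(z',z).$$

Pinsker's inequality gives $D(z,z')\ge\frac12\|z-z'\|^2$, and hence $V(z,z')\ge\|z-z'\|^2$.

**Proposition 1.**

*(a) Every Nash equilibrium is stationary.*

*(b) If $g_1$ is convex in $x$ and $g_2$ is convex in $y$, then $\mathrm{NG}\le\Delta$. This covers bilinear couplings.*

*(c) If $u_1$ is concave in $x$ and $u_2$ is concave in $y$, then $\mathrm{NG}\le\Delta/t+4K\bar\mu t$ for all $t\in(0,1]$.*

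*Proof.* Fix $z$. Let $\gamma(\tilde x)=u_1(\tilde x,y)-u_1(z)$, and let $\ell(\tilde x)$ be the same gain with $g_1$ linearized at $z$. Then $\mathrm{NG}$ and $\Delta$ are the sums over the two players of $\max\gamma$ and $\max\ell$, respectively. In case (b), $\gamma\le\ell$.

For $x_t=x+t(\tilde x-x)$, smoothness gives $|\gamma(x_t)-\ell(x_t)|\le2K\mu t^2$. At a Nash equilibrium, concavity of $\ell$ gives $t\ell(\tilde x)\le\ell(x_t)\le2K\mu t^2$, and $t\to0$ proves (a). In case (c), $t\gamma(\tilde x)\le\gamma(x_t)\le\max\ell+2K\mu t^2$. Player 2 is treated in the same way. ∎

**Proposition 2.** *For all $p,q$ and all $z\in X\times Y$:*

*(i) $V(S(p),S(q))\le\langle q-p,S(p)-S(q)\rangle$, and hence $V(S(p),S(q))\le\|p-q\|_*^2$;*

*(ii) $\|z-S(p)\|^2\le2\,\mathrm{gap}_p(z)$;*

*(iii) $\mathrm{gap}_q(z)\le2\,\mathrm{gap}_p(z)+\|q-p\|_*^2$.*

*Moreover, a stationary point exists.*

*Proof.* We first recall the three-point inequality. Suppose that $f-\mu\omega$ is convex and that $\bar x$ minimizes $f$ on $X$. For $x_t=\bar x+t(x-\bar x)$,

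$$\omega(x_t)=t\,\omega(x)+(1-t)\,\omega(\bar x)-t\,\mathrm{KL}(x\|x_t)-(1-t)\,\mathrm{KL}(\bar x\|x_t).$$

Hence $0\le f(x_t)-f(\bar x)\le t\,[f(x)-f(\bar x)-\mu\,\mathrm{KL}(x\|x_t)]$. Letting $t\to0$ gives

$$f(x)\ge f(\bar x)+\mu\,\mathrm{KL}(x\|\bar x). \tag{2}$$

Applied to both players at $\bar z=S(p)$, this yields

$$\langle p,z-\bar z\rangle+h(x,\bar y)-h(\bar x,y)\ge D(z,\bar z). \tag{3}$$

Claim (ii) follows. For (i), take $z=S(q)$ in (3) and add the same inequality with $p$ and $q$ exchanged.

For (iii), let $\phi(\tilde z)$ be the expression maximized in $\mathrm{gap}_p(z)$. It is $1$-strongly concave for $\|\cdot\|$, and $\phi(z)=0$. Evaluating it at the midpoint of $z$ and $\tilde z$ gives

$$\mathrm{gap}_p(z)\ge\tfrac12\phi(\tilde z)+\tfrac18\|z-\tilde z\|^2 .$$

Now use $\langle q-p,z-\tilde z\rangle\le\|q-p\|_*^2+\frac14\|z-\tilde z\|^2$.

Finally, $S\circ G$ is continuous by (i), so it has a fixed point by Brouwer's theorem. ∎

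**Technical insights.** For a common coupling with smoothness constant below $1$, the map $S\circ G$ is a contraction. Above $1$, its fixed points can be repelling. We therefore linearize at a random point.

A *sample of $z$ at resolution $\rho$* is the point $w=(w_x,w_y)$ obtained as follows. Draw, all independently,

$$m_x=\lfloor\mu/\rho^2\rfloor\ \text{ actions from } x,\qquad m_y=\lfloor\nu/\rho^2\rfloor\ \text{ actions from } y,$$

and let $w_x,w_y$ be the empirical distributions. If a count is zero, use the first vertex of that simplex.

Fix a stationary point $z^*$. The analysis rests on two facts.

- If $w$ is a sample of $z^*$, then $V(S(G(w)),z^*)=O(K^2\rho^2)$ with probability at least $\frac12$. This holds although $w$ itself may be far from $z^*$.
- Samples of $z^*$ and of $z$ differ in relative entropy by at most $V(z,z^*)/\rho^2$.

So if $V(z,z^*)=O(K^2\rho^2)$, a sample of $z$ at resolution $\rho/2$ serves as a good sample of $z^*$ with probability $e^{-O(K^2)}$. This probability is the same at every scale and in every dimension.

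---

**Algorithm 1** Sampled Coupling Linearization (SCL)

**Require:** $w_0\in X\times Y$, accuracy $\varepsilon$, number of scales $T$, tolerance $\zeta$. Put $\rho_t=2^{-t}\sqrt{\bar\mu}$.

1. Find $z_0\in X\times Y$ with $\mathrm{gap}_{G(w_0)}(z_0)\le\zeta$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Draw a sample $w_t$ of $z_{t-1}$ at resolution $\rho_t$.
4. &emsp;Find $z_t\in X\times Y$ with $\mathrm{gap}_{G(w_t)}(z_t)\le\zeta$.
5. **end for**
6. Find $z_{T+1}\in X\times Y$ with $\mathrm{gap}_{G(z_T)}(z_{T+1})\le\zeta$.
7. If $\|G(z_{T+1})-G(z_T)\|_*^2\le\varepsilon/2$, **return** $z_{T+1}$. Otherwise start a new pass.

---

**Theorem 1 (Main result).** *Let Assumptions 1–3 hold and let $0<\varepsilon\le\bar\mu$. Set*

$$T=\Big\lceil\log_2\big(500K^3\sqrt{\bar\mu/\varepsilon}\big)\Big\rceil,\qquad \theta=\tfrac18\exp(-8\cdot10^4K^2),\qquad \zeta=\theta^2\rho_T^4/\bar\mu .$$

*Every point returned by Algorithm 1 is $\varepsilon$-stationary. For each stationary point $z^*$, with probability at least $\theta^T$ a given pass returns a point with $\|z_{T+1}-z^*\|^2\le\varepsilon$. In particular, the expected numbers of zero-sum subproblems and of evaluations of $G$ are at most*

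$$(T+3)\,\theta^{-T}=\Big(\frac{2K\bar\mu}{\varepsilon}\Big)^{O(K^2)},$$

*with an absolute constant in the exponent.*

The proof uses three lemmas. The first says that a sample determines each partial derivative of an $\ell_1$-smooth function, up to a small error and a common shift. It combines a Maurey-type martingale estimate for function values with Landau–Kolmogorov interpolation.

**Lemma 1 (Sampling the coupling).** *Let $z^*\in X\times Y$ and $0<\rho\le\sqrt{\bar\mu}$, and let $w$ be a sample of $z^*$ at resolution $\rho$. There is a deterministic number $a$ such that, for every $i$,*

$$\phi_i\equiv\frac{\partial_{x_i}g_1(w)-\partial_{x_i}g_1(z^*)-a}{32K\rho\sqrt\mu}\qquad\text{satisfies}\qquad\mathbb E\,e^{\phi_i^2}\le3 .$$

*The same holds for $\partial_{y_j}g_2$, with $\nu$ in place of $\mu$ and another shift.*

*Proof.* Put $\bar w=\mathbb Ew$. At most one of $m_x,m_y$ is zero, and its modulus is then smaller than $\rho^2$. Hence $\|\bar w-z^*\|\le2\rho$.

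Write $w=\bar w+\sum_k\xi_k$, with one independent centered term for each draw. All partial sums lie in $\Sigma_{n_1}\times\Sigma_{n_2}$. Let $c_k=2\sqrt\mu/m_x$ for a draw of Player 1, and $c_k=2\sqrt\nu/m_y$ for a draw of Player 2. Then $\|\xi_k\|\le c_k$, and changing the $k$-th draw moves $w$ by at most $c_k$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$, we have $\sum_kc_k^2\le16\rho^2$.

*Values.* Add the $\xi_k$ one at a time and expand $g_1$ to first order. Each linear term has mean zero, so

$$|\mathbb Eg_1(w)-g_1(\bar w)|\le\frac K2\sum_kc_k^2\le8K\rho^2 . \tag{4}$$

*Bias of a derivative.* Let $\tau=\rho/\sqrt\mu$ and $P(x,y)=(x+\tau(e_i-x),\,y)$. This affine map sends $\Sigma_{n_1}\times\Sigma_{n_2}$ into $\mathcal W$, because

$$\|x+\tau(e_i-x)\|_1\le\max\{1,2\tau-1\}.$$

Its linear part does not lengthen any $\xi_k$, since $m_x\ge1$ implies $\tau\le1$. Therefore (4) also holds for $g_1\circ P$.

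Put $\psi_i(z)=\langle\nabla_xg_1(z),e_i-x\rangle$. On $\Sigma_{n_1}\times\Sigma_{n_2}$, smoothness gives

$$|g_1(Pz)-g_1(z)-\tau\psi_i(z)|\le2K\mu\tau^2=2K\rho^2 .$$

Use this at $w$ and at $\bar w$, together with the two versions of (4). We get

$$|\mathbb E\psi_i(w)-\psi_i(\bar w)|\le20K\rho^2/\tau=20K\rho\sqrt\mu .$$

Define

$$a=\mathbb E\langle\nabla_xg_1(w),w_x\rangle-\langle\nabla_xg_1(\bar w),\bar w_x\rangle,$$

which does not depend on $i$. We also have $|\partial_{x_i}g_1(\bar w)-\partial_{x_i}g_1(z^*)|\le2K\rho\sqrt\mu$. So $U=32\phi_i$ satisfies $|\mathbb EU|\le22$.

*Fluctuation.* Changing the $k$-th draw changes $U$ by at most $c_k/\rho$. For $\tilde U=U-\mathbb EU$, the bounded-differences inequality [McD89] gives

$$\mathbb Ee^{s\tilde U}\le\exp\Big(\frac{s^2}{8}\sum_k\frac{c_k^2}{\rho^2}\Big)\le e^{2s^2}\qquad(s\in\mathbb R).$$

Take $s=Z/16$, with $Z$ an independent standard Gaussian, and average. This gives $\mathbb Ee^{\tilde U^2/512}\le(1-1/64)^{-1/2}$. Finally, $\phi_i^2\le968/1024+\tilde U^2/512$, so $\mathbb Ee^{\phi_i^2}\le e\,(64/63)^{1/2}<3$. ∎

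A union bound over the coordinates would cost a factor depending on the dimension. The following weighted Pinsker inequality, a variant of one in [BV05], avoids it.

**Lemma 2.** *Let $x,x^*\in\Sigma_n$ and $\phi\in\mathbb R^n$. Put $J=\mathrm{KL}(x\|x^*)+\mathrm{KL}(x^*\|x)$ and $\lambda=\log\sum_ix_i^*e^{\phi_i^2}$. Then $\langle\phi,x-x^*\rangle^2\le(2+\lambda)J$.*

*Proof.* Assume $J<\infty$, and sum over the common support of $x$ and $x^*$. The Gibbs variational inequality gives $\sum_ix_i\phi_i^2\le J+\lambda$ and $\sum_ix_i^*\phi_i^2\le\lambda$. The logarithmic mean is at most the arithmetic mean, so

$$\sum_i\frac{(x_i-x_i^*)^2}{x_i+x_i^*}\le\min\{2,J/2\}.$$

By Cauchy–Schwarz, $\langle\phi,x-x^*\rangle^2\le(J+2\lambda)\min\{2,J/2\}\le(2+\lambda)J$. ∎

**Lemma 3 (Reconstruction from a sample).** *Let $z^*$ be stationary and $0<\rho\le\sqrt{\bar\mu}$. If $w$ is a sample of $z^*$ at resolution $\rho$, then with probability at least $\frac12$,*

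$$V\big(S(G(w)),z^*\big)\le(100K\rho)^2 .$$

*Proof.* Let $\phi$ and $\phi'$ be the vectors given by Lemma 1 for the two players. By Markov's inequality, with probability at least $\frac12$,

$$\sum_ix_i^*e^{\phi_i^2}+\sum_jy_j^*e^{(\phi'_j)^2}\le12 .$$

On this event, Lemma 2 applies to both players with $2+\lambda\le9/2$.

Let $z=S(G(w))$ and write $V=V(z,z^*)=\mu J_x+\nu J_y$. This is finite by Proposition 2(i), because $z^*=S(G(z^*))$. The constant shifts in Lemma 1 are orthogonal to differences of distributions. Hence

$$V\le\langle G(z^*)-G(w),z-z^*\rangle\le32K\rho\sqrt{9/2}\,\big(\sqrt{\mu J_x}+\sqrt{\nu J_y}\big)\le96K\rho\sqrt V .\qquad∎$$

*Proof of Theorem 1.* The parameters satisfy $2\zeta\le\rho_T^2\le\varepsilon/(500K^3)^2$. By Proposition 2(iii), a returned point has $\Delta(z_{T+1})\le2\zeta+\varepsilon/2\le\varepsilon$.

Fix a stationary point $z^*$. Let $\bar z_t=S(G(w_t))$ for $0\le t\le T$, and define the events

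$$E_t=\{V(\bar z_t,z^*)\le(100K\rho_t)^2\}.$$

The event $E_0$ always holds, since $V(\bar z_0,z^*)\le2K^2\|w_0-z^*\|^2\le16K^2\bar\mu$.

Condition on any history before the draw of $w_t$ in which $E_{t-1}$ holds. Let $\mathbb P^*$, $\bar{\mathbb P}$ and $\mathbb P$ be the laws of the draws at resolution $\rho_t$ from $z^*$, $\bar z_{t-1}$ and $z_{t-1}$, respectively. The event $E_t$ depends only on these draws, and Lemma 3 gives $\mathbb P^*(E_t)\ge\frac12$. By independence,

$$\mathrm{KL}(\mathbb P^*\|\bar{\mathbb P})\le D(z^*,\bar z_{t-1})/\rho_t^2\le4\cdot10^4K^2 .$$

The data-processing inequality gives

$$\mathrm{KL}(\mathbb P^*\|\bar{\mathbb P})\ge\mathbb P^*(E_t)\log\frac1{\bar{\mathbb P}(E_t)}-\log2 .$$

Therefore $\bar{\mathbb P}(E_t)\ge2\theta$.

By Proposition 2(ii), $\|z_{t-1}-\bar z_{t-1}\|\le\sqrt{2\zeta}$. So the total variation distance between $\mathbb P$ and $\bar{\mathbb P}$ is at most

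$$\frac{\mu\|x_{t-1}-\bar x_{t-1}\|_1+\nu\|y_{t-1}-\bar y_{t-1}\|_1}{2\rho_t^2}\le\frac{\sqrt{\bar\mu\zeta}}{\rho_t^2}\le\theta .$$

Thus $\mathbb P(E_t)\ge\theta$. By induction, $E_0,\dots,E_T$ all hold with probability at least $\theta^T$.

On $E_T$, we have $\|z_T-z^*\|\le101K\rho_T$. Proposition 2(i) and (ii) then give

$$\|z_{T+1}-z^*\|\le\sqrt2K\|z_T-z^*\|+\rho_T\le144K^2\rho_T\le\sqrt\varepsilon .$$

It follows that $\|G(z_{T+1})-G(z_T)\|_*^2\le2K^2(245K^2\rho_T)^2\le\varepsilon/2$, so the pass returns $z_{T+1}$.

Each pass uses $T+2$ subproblems and $T+3$ evaluations of $G$. Since a stationary point exists, the expected number of passes is at most $\theta^{-T}$. ∎

Theorem 1 applies to every stationary point, including the unstable ones. This has a structural consequence.

**Corollary 1 (All equilibria).** *In the setting of Theorem 1, the stationary points are covered by at most $\theta^{-T}$ balls of radius $2\sqrt\varepsilon$. In particular, they form a set of upper box dimension $O(K^2)$. With probability at least $1-\delta$, running $\lceil\theta^{-T}\log(\theta^{-T}/\delta)\rceil$ passes produces a list of $\varepsilon$-stationary points that comes within $3\sqrt\varepsilon$ of every stationary point.*

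*Proof.* Take stationary points at pairwise distances greater than $2\sqrt\varepsilon$. Their success events in Theorem 1 are disjoint, so there are at most $\theta^{-T}$ of them. A maximal such family gives the cover, and a union bound over the family gives the list. ∎

**Remark (the field must come from smooth payoffs).** Lipschitz continuity of $G$ alone is not enough. Let $n$ be even, $X=\Sigma_n$, $Y$ a point and $h_0=0$. There are $2^{\Omega(n)}$ distributions with entries in $\{\frac1{2n},\frac3{2n}\}$ at pairwise $\ell_1$-distance at least $\frac14$. Set $G_i(x)=-\mu\log(nx_i)$ on them, and extend each coordinate to $\Sigma_n$ with the same Lipschitz constant. The resulting field is $5$-Lipschitz in our norms, yet all these distributions are fixed points of $S\circ G$.

## 5. Lower Bounds

We give the algorithm full knowledge of $g=g_1=g_2$. One *query* returns either the value and gradient of $h$ at a point of $X\times Y$, or the exact saddle point of $h+r$ for a continuous convex-concave function $r$ of the algorithm's choice. This includes the subproblems of Algorithm 1 and those of [LSC].

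**Theorem 2.** *Let $d\ge2$ and $\mu,\nu>0$, and consider either of the following classes.*

*(a) Entropic: $d$ is a power of two and $K>\sqrt d$. The games satisfy Assumptions 1–3 with $n_1=n_2=2d$ and bilinear $g$.*

*(b) Euclidean: $K>1$ is arbitrary. The sets $X,Y$ are boxes in the unit ball of $\mathbb R^d$. In the Euclidean norm, $h$ is $3\bar\mu$-smooth and $\mu$-strongly convex-$\nu$-strongly concave, and $g=x^\top Cy$ with $\|C\|_2\le K\sqrt{\mu\nu}$.*

*There is $c=c(d,K)>0$ with the following property. For $\varepsilon\le c\min\{\mu,\nu\}$, every randomized algorithm that finds an $\varepsilon$-approximate Nash equilibrium with probability at least $\frac12$ on each game of the class makes, on some game, an expected number of queries at least*

$$c\,\big(\min\{\mu,\nu\}/\varepsilon\big)^{(d-1)/4}.$$

For $K>\sqrt2$, let $d$ be the largest power of two below $K^2$. Then $(d-1)/4\ge K^2/16$. By Proposition 1(b), the bound also applies to $\varepsilon$-stationary points. So the exponent in Theorem 1 is optimal up to an absolute factor.

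We use the following result.

> **[CT07, Theorem 2.2].** Consider maps $f:\{1,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $a+f(a)$ is always in the grid, and $\|f(a)-f(a')\|_\infty\le1$ whenever $\|a-a'\|_\infty\le1$. There is a constant $c_0$ such that, for all sufficiently large $N$, a randomized algorithm that finds a zero of every such $f$ needs at least $(N/c_0^d)^{d-1}$ evaluations in expectation in the worst case.

*Proof of Theorem 2.* We use a version of the standard imitation game (see [Rub16]), arranged so that all information about $f$ lies in the zero-sum part. The constants $c_1,c_2,c_3,\kappa$ depend only on $d$ and $K$.

*Step 1: smoothing.* Let $\mathcal B=[1,N]^d$. Fix a smooth function $\chi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\chi(s)+\chi(s-1)=1$ on $[0,1]$. Put

$$\Phi(v)=\sum_af(a)\prod_i\chi(v_i-a_i).$$

For $v\in\mathcal B$, this is a convex combination of the values $f(a)$ with $\|a-v\|_\infty<1$. No two of these values are opposite unit vectors. Hence $\|\Phi(v)\|_1=1$ unless one of these grid points is a zero of $f$.

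The first two derivatives of $\Phi$ are bounded independently of $N$. The boundary condition on $f$ gives

$$-\|\chi'\|_\infty(v_i-1)\le\Phi_i(v)\le\|\chi'\|_\infty(N-v_i).$$

So $v+\eta\Phi(v)\in\mathcal B$ whenever $0\le\eta\le1/\|\chi'\|_\infty$.

*Step 2: the game.* Let $\kappa\in(0,1)$ be a constant chosen in Step 4. On $\mathcal B\times\mathcal B$, define

$$\Psi=-2\eta\langle u-v,\Phi(v)\rangle,\qquad \hat h=\|u\|_2^2-\|v\|_2^2+\Psi,\qquad \hat g=-2\langle u,v\rangle .$$

Take $\eta=c_1/N$, with $c_1\le1/\|\chi'\|_\infty$ so small that $\|\nabla\Psi\|_2\le1$ and $\|\nabla^2\Psi\|_2\le\kappa$. Then $\hat h$ is strongly convex-concave with both moduli $2-\kappa$.

Up to terms that they do not control, the two players minimize

$$\|u-v-\eta\Phi(v)\|_2^2\qquad\text{and}\qquad\|u-v\|_2^2+2\eta\langle u-v,\Phi(v)\rangle .$$

Player 1 can make the first expression zero by moving to $v+\eta\Phi(v)$. Player 2 can make the second zero by moving to $u$. Adding the two gains,

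$$\mathrm{NG}(u,v)\ge2\|u-v\|_2^2+\eta^2\|\Phi(v)\|_2^2 .$$

So if $\mathrm{NG}(u,v)<\eta^2/d$, one of the at most $2^d$ grid points with $\|a-v\|_\infty<1$ is a zero of $f$.

*Step 3: simulating queries.* A value or gradient of $\hat h$ needs at most $2^d$ evaluations of $f$.

For a saddle-point query, let $(u^0,v^0)$ be the saddle point of $\|u\|_2^2-\|v\|_2^2+r$, which does not depend on $f$. The saddle point of $\hat h+r$ remains a saddle point when $\Psi$ is linearized there. Since $\|\nabla\Psi\|_2\le1$, strong convexity-concavity places it within distance $\frac12$ of $(u^0,v^0)$. Being a saddle point of a convex-concave function is a local condition. The answer is therefore determined by the at most $4^d$ values $f(a)$ with $\|a-v^0\|_\infty<2$.

Suppose that an algorithm reaches $\mathrm{NG}<\eta^2/d$ with probability at least $\frac12$, using at most $Q$ queries in expectation. Repeat it until a zero of $f$ is verified. This takes at most $2\cdot4^d(Q+1)$ evaluations in expectation. By [CT07], $Q=\Omega(N^{d-1})$ for fixed $d$.

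*Step 4(a): embedding in simplices.* Let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Put $\alpha=c_2\sqrt{\min\{\mu,\nu\}}/N$ with $c_2^2d<1$, and define

$$x(u)=\frac1{2d}\Big(\mathbf 1+\frac{\alpha u}{\sqrt\mu},\ \mathbf 1-\frac{\alpha u}{\sqrt\mu}\Big),\qquad y(v)=\frac1{2d}\Big(\mathbf 1+\frac{\alpha Hv}{\sqrt\nu},\ \mathbf 1-\frac{\alpha Hv}{\sqrt\nu}\Big).$$

The entries of $\alpha u/\sqrt\mu$ and $\alpha Hv/\sqrt\nu$ are at most $c_2\sqrt d$ in absolute value. So $X=x(\mathcal B)$ and $Y=y(\mathcal B)$ lie in $\Sigma_{2d}$. The Hessians of $\mu\omega(x(u))$ and $\nu\omega(y(v))$ are at most $\frac{\alpha^2}{d(1-c_2^2d)}I$.

Let $\gamma=K\alpha^2/(2d^{3/2})$, $h=\gamma\hat h$ and $g=\gamma\hat g$. Assumption 2 holds if

$$\frac K{\sqrt d}\Big(1-\frac\kappa2\Big)(1-c_2^2d)\ge1 .$$

Since $K>\sqrt d$, this is true for small $\kappa$ and $c_2$.

Write $x=(x_+,x_-)$ and $y=(y_+,y_-)$. Then

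$$g=-K\sqrt{d\mu\nu}\;(x_+-x_-)^\top H^\top(y_+-y_-).$$

This bilinear form has entries $\pm K\sqrt{\mu\nu}$, so Assumption 3 holds.

*Step 4(b): Euclidean scaling.* Choose $\kappa$ with $2/(2-\kappa)\le K$. Put

$$\alpha=\frac{\sqrt{\min\{\mu,\nu\}}}{N\sqrt d},\qquad x=\frac{\alpha u}{\sqrt\mu},\qquad y=\frac{\alpha v}{\sqrt\nu},\qquad\gamma=\frac{\alpha^2}{2-\kappa}.$$

Then $h=\gamma\hat h$ and $g=\gamma\hat g=-\frac{2\sqrt{\mu\nu}}{2-\kappa}\langle x,y\rangle$ belong to class (b).

In both cases, the threshold of Step 2 becomes $\gamma\eta^2/d=c_3\min\{\mu,\nu\}/N^4$. Take the largest $N$ for which this exceeds $\varepsilon$, and apply Step 3. ∎

With $\Psi=0$ in construction (a), every point with $u=v$ is a Nash equilibrium. So the dimension bound in Corollary 1 also has the optimal order.

The quadratic dependence on $K$ is needed even for explicit matrix games at constant relative accuracy, conditionally on a complexity assumption.

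**Proposition 3.** *Assume the Exponential Time Hypothesis for PPAD, in its randomized form if the algorithm is randomized. Consider $n\times n$ games with payoffs in $[-1,1]$, regularized as in Section 3 with $\mu=\nu$. For no $c\in(0,1)$ can a $\mu$-approximate Nash equilibrium be found in time $2^{O(K^{2-c})}\mathrm{poly}(n,1/\mu)$.*

At this accuracy, (1) gives $2^{O(K^2\log2K)}\mathrm{poly}(n,1/\mu)$ operations.

*Proof.* By [Rub16, Theorem 1.2], under this hypothesis there is a constant $\varepsilon_0>0$ for which finding an $\varepsilon_0$-Nash equilibrium of an unregularized game takes time $n^{\log^{1-o(1)}n}$. Set $\mu=\varepsilon_0/(1+\log n)$, so that $K=O(\log n)$. At a $\mu$-approximate equilibrium of the regularized game, each player's unregularized regret is at most $\mu+\mu\log n=\varepsilon_0$. The stated running time would be $n^{O(\log^{1-c}n)}$, a contradiction. ∎

## 6. Proofs for the Applications

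Bilinear subproblems are solved by a standard form of mirror-prox [Nem04, CWC21]. We include the short proof for unequal moduli.

**Lemma 4.** *Let $h_0=x^\top My$ with $|M_{ij}|\le L$, and let $X,Y$ contain the uniform distributions. Put*

$$\Lambda=1+L/\sqrt{\mu\nu},\qquad F(z)=(My,-M^\top x)+p,\qquad\mathcal R(z)=\mu\omega(x)+\nu\omega(y).$$

*Starting from the uniform pair $z^0$, iterate*

$$v^k=\arg\min_{z\in X\times Y}\ \langle F(z^k),z\rangle+\mathcal R(z)+\Lambda D(z,z^k),$$

$$z^{k+1}=\arg\min_{z\in X\times Y}\ \langle F(v^k),z\rangle+\mathcal R(z)+\Lambda D(z,z^k).$$

*With $q=1+1/\Lambda$, the average of $v^0,\dots,v^{m-1}$ with weights proportional to $q^k$ has $\mathrm{gap}_p\le\bar\mu\log(n_1n_2)/(q^m-1)$.*

*Proof.* The operator $F$ is $\Lambda$-Lipschitz in our norms. Hence

$$\langle F(v^k)-F(z^k),v^k-z^{k+1}\rangle\le\Lambda\big[D(v^k,z^k)+D(z^{k+1},v^k)\big].$$

Apply (2) to the first minimization with comparison point $z^{k+1}$, and to the second with an arbitrary $\tilde z\in X\times Y$. Adding the three inequalities gives

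$$\langle F(v^k),v^k-\tilde z\rangle+\mathcal R(v^k)-\mathcal R(\tilde z)\le\Lambda\big[D(\tilde z,z^k)-q\,D(\tilde z,z^{k+1})\big].$$

The left side is the expression maximized in $\mathrm{gap}_p(v^k)$, and it is convex in $v^k$. Multiply by $q^k$ and sum. Then use $\sum_{k<m}q^k=\Lambda(q^m-1)$ and $D(\tilde z,z^0)\le\bar\mu\log(n_1n_2)$. ∎

**Games with transaction fee.** Take $g=-\frac12x^\top(A+B)y$ and $M=\frac12(B-A)$ on the full simplices. By Theorem 1 and Proposition 1(b), Algorithm 1 returns an $\varepsilon$-approximate Nash equilibrium. It remains to run the algorithm without writing down the normal form. We use the implicit representation familiar from [FLLK22].

A reduced pure strategy is a $0/1$ vector $s$ indexed by the player's sequences, so $n_1,n_2\le2^n$. Payoffs are bilinear in these vectors, with at most $n$ nonzero coefficients. Hence each block of $G$ and of $F$ is a linear function of $s$. Its coefficients are computed in $O(n)$ operations from the mean vector of the opponent's strategy.

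By induction, every iterate in Lemma 4 has the form $x(s)\propto e^{\langle b,s\rangle}$, and likewise for $y$. Given $b$, compute from the leaves upward

$$Z(\sigma)=e^{b_\sigma}\prod_{I}\sum_{a}Z(I,a),$$

where $I$ ranges over the information sets with parent sequence $\sigma$, and $a$ over the actions at $I$. The distribution $x$ is generated by choosing $a$ at $I$ with probability proportional to $Z(I,a)$. So its mean vector, or one draw from it, costs $O(n)$ operations. The solution of a subproblem is stored as a mixture of these behavior strategies. The test in line 7 maximizes linear functions over pure strategies, which also costs $O(n)$.

By Lemma 4, each subproblem takes $O(\Lambda\log(n\bar\mu/\zeta))$ iterations, and $\log(\bar\mu/\zeta)=O(K^2+\log(\bar\mu/\varepsilon))$. Each pass makes $O(K^6\bar\mu/\varepsilon)$ draws. Multiplying by the bound in Theorem 1 gives (1). ∎

**Semi-cooperation.** This is Theorem 1 with $K=C$. ∎

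**Unregularized games.** Add entropy terms with $\mu=\nu=\varepsilon/(3R)$, and apply Theorem 1 with accuracy $\mu$. Assumption 3 holds with $K=1+3\beta R/\varepsilon$. Removing the entropy terms changes $\Delta$ by at most $2\mu R$, so the unregularized game has $\Delta\le\mu+2\mu R\le\varepsilon$.

On $\{x\in\Sigma_n:x_i\le1/(\sigma n)\}$, the function $\omega$ lies between $-\log n$ and $-\log(\sigma n)$. For payoffs in $[0,1]$, take $\beta=1$, so that $\Lambda\le K$. Each minimization in Lemma 4 is then an entropy projection onto this set, which is computed by sorting. Proposition 1(b) turns the output into an approximate equilibrium of the restricted game. ∎

**Limitations.** Algorithm 1 is randomized, and the constant in its exponent is far too large for practical use. When utilities are not concave in their owners' strategies, it guarantees stationarity only. Theorem 2 is asymptotic in $\varepsilon$ and uses a non-bilinear zero-sum part. It therefore does not determine the best dependence on $\varepsilon$ in (1), and it gives no entropic lower bound for $1\le K\le\sqrt2$.
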